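\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bussproofs}
\usepackage{cmll}
\usepackage{tikz}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mll}{\ensuremath{\mathrm{MLL}}}
\newcommand{\mllo}{\ensuremath{\mathrm{MLL}_1}}
\newcommand{\rllb}{\ensuremath{\mathrm{RLL}^{\bot}}}
\newcommand{\sylltwo}{\ensuremath{\mathrm{SYLL}^{2}}}
\newcommand{\sm}[1]{\langle #1\rangle}

\title{Relational Syllogisms and Multiplicative Linear Logic, Diagrammatically}
\author{Claude}
\date{Autonomous unpublished manuscript}

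\begin{document}
\maketitle

\begin{abstract}
We study arguments built from terms of any arity, and their complements, by nesting the forms $\forall\bar x(A\vee B)$ and $\exists\bar x(A\wedge B)$, where each bound variable occurs once in $A$ and once in $B$ and each conjunction binds a variable. We call such an argument a relational syllogism if it is connected and no term occurs in it more than twice. We prove that a relational syllogism is classically valid if and only if it is provable in first-order multiplicative linear logic, and that this can be decided in linear time. With three occurrences of each term, validity is undecidable. If each quantifier binds one variable, a relational syllogism is valid exactly when its diagram is a tree of circles and the propositional sequent left by erasing its variables is provable in linear logic. This gives a complete bidimensional diagrammatic calculus for such syllogisms. Conversely, every provable unit-free multiplicative sequent comes from a valid relational syllogism by erasing variables and identifying terms. Finally, classical and linear refutability agree, with no bound on the occurrences of terms, for every single formula of this language in which each bound variable joins an input place to an output place.
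\end{abstract}

\section{Introduction}
Pagnan~\cite{Pagnan13} and Abrusci~\cite{Abrusci} read ``Each $A$ is $B$'' as $A\multimap B$ and ``Some $A$ is $B$'' as $A\otimes B$. Under this reading the valid Aristotelian syllogisms are the provable ones~\cite{Pagnan13}. The fact is curious, because validity concerns quantifiers and classical models, whereas the calculus has no variables, no contraction and no weakening. It is verified by inspecting finitely many cases, so that one cannot tell whether it is an accident of a small language. The paper~\cite{Pagnan13} ends by proposing a bidimensional extension of its diagrammatic calculus SYLL to more general schemes of linear reasoning.

In this paper we show that the agreement persists for terms of any arity and quantifiers nested to any depth. Our formulas are built by Peirce's relative product and relative sum, so that every bound variable joins exactly two argument places. A \emph{relational syllogism} is a connected argument made of such sentences in which, as in Aristotle, no term occurs more than twice. It is \emph{simple} if each quantifier binds one variable. Its \emph{mood} is the propositional sequent left when all variables and quantifiers are erased. We prove the following.
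\begin{itemize}
\item[-] A relational syllogism is classically valid if and only if it is provable in first-order multiplicative linear logic, if and only if it obeys four combinatorial rules (theorem~\ref{rules}).
\item[-] A simple relational syllogism is valid if and only if its diagram is a tree of circles and its mood is provable in \emph{propositional} multiplicative linear logic. A calculus with two rules for erasing edges is sound and complete for these syllogisms (theorem~\ref{diag}).
\item[-] Up to identification of atoms, the provable unit-free multiplicative sequents are exactly the moods of the valid, not necessarily simple, relational syllogisms (theorem~\ref{converse}).
\item[-] Terms may be repeated at will if the variables respect an orientation of the argument places and the premises satisfy an arithmetical condition of independence. A count of terms then prescribes how often each premise is to be used. If the formulas are simple, or if no premise is prescribed more than once, classical validity is linear provability with these multiplicities (theorem~\ref{conserv}).
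\end{itemize}
Unsatisfiability is thus decidable in linear time when terms occur at most twice, and it is NP-complete for single oriented sentences. It is undecidable for lists of sentences in which terms may occur three times (theorem~\ref{complexity}).

\subsection{Structure of the paper}
Sections~\ref{context} and~\ref{motivation} discuss earlier work and the obstacles to be met. Section~\ref{prelim} fixes the language and the sequent calculi. In section~\ref{linear} we construct models on the integers and characterize the valid relational syllogisms, with and without existential import. Section~\ref{diagrams} presents the diagrammatic calculus. Section~\ref{repeated} deals with repeated terms and with complexity. In section~\ref{nets} we recover all proof-nets from syllogisms.

\section{Contextualization}\label{context}
Several traditions have extended the syllogistic to relations. Sommers' plus-minus calculus~\cite{Sommers} requires the conclusion of an argument to be the algebraic sum of its premises, and the sums of definition~\ref{sum} follow his idea. Englebretsen~\cite{Englebretsen} gives linear diagrams that accommodate relational expressions, and van Rooij~\cite{vanRooij} extends syllogistic deduction to them. Pratt-Hartmann and Moss~\cite{PHM} study syllogistic languages with transitive verbs and arbitrary sets of premises. They obtain completeness theorems for some of these languages and show that others have no finite complete system of syllogistic rules, even with \emph{reductio}. We allow arbitrary arity and nesting, and restrict instead the way in which the premises share their terms.

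Relative product, relative sum and the laws now called linear distributivity go back to Peirce~\cite{Peirce}. Bonchi, Di Giorgio, Haydon and Soboci\'nski~\cite{BDHS} build on them a complete diagrammatic calculus for the whole of first-order logic. It combines the linear laws with laws for copying and discarding. Our results describe classes of arguments for which the linear laws suffice.

The closest earlier theorem is that of Andr\'eka and Mikul\'as~\cite{AM}: the Lambek calculus is complete for binary relations. See~\cite{Kuznetsov} for its limits. Moot and Piazza~\cite{MP} embed the Lambek calculus in first-order linear logic. Together these results say that classical validity and linear provability agree on translations of Lambek sequents. Such translations have binary terms only, and no complemented terms. They form a special case of theorem~\ref{conserv}. Slavnov~\cite{Slavnov} studies the proof theory of first-order linear formulas in which every quantifier binds one left and one right occurrence. Our orientations are his markings, and lemma~\ref{wires} is essentially his.

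Among the tools, counting invariants for resource logics are standard~\cite{vanBenthem}. The precedence relation of definition~\ref{lines} plays the part of the jumps in first-order proof-nets~\cite{Girard91,Hughes}. The arithmetic of lemma~\ref{certificate} resembles the simulation of resolution by cutting planes~\cite{CCT}.

\section{Motivation}\label{motivation}
Apply the linear reading to a sentence with a verb, treating the verb as one more atom. ``Some man loves each woman'' becomes $M\otimes(W\multimap L)$, and ``Each woman is loved by some man'' becomes $W\multimap(M\otimes L)$. The sequent
\[M\otimes(W\multimap L)\vdash W\multimap(M\otimes L)\]
is provable, and its converse is not. So a propositional calculus detects the order of two quantifiers. Three obstacles separate this observation from a theorem.

First, the reading forgets which argument place each quantifier fills. The invalid conclusion ``Each woman loves some man'' gives the same sequent. The traditional doctrine has a similar division between mood and figure, and here the missing information will be carried by a diagram.

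Second, limiting the occurrences of atoms does not by itself make classical logic linear. The two formulas
\[(a\wedge b)\vee(c\wedge d),\qquad(\neg a\wedge\neg c)\vee(\neg b\wedge\neg d)\]
are jointly unsatisfiable and contain each atom twice, but they have no linear refutation, even with weakening; see~\cite{Blass}. What distinguishes a syllogism is that each conjunction comes with a ``some'', which binds a variable in both conjuncts. We shall see that this removes every such example.

Third, a classical proof may instantiate a universal quantifier many times and argue by cases. We need either enough countermodels or a way to remove these repetitions. Section~\ref{linear} provides the former and section~\ref{repeated} the latter.

\section{Preliminaries on relational syllogistics}\label{prelim}
A \emph{term} is a predicate symbol of any arity $r\geq0$. There are no function symbols and no equality. A \emph{literal} is a \emph{positive} occurrence $P(x_1,\dots,x_r)$ or a \emph{negative} occurrence $P^{\bot}(x_1,\dots,x_r)$ of a term. A \emph{place} is a pair $(P,i)$ with $1\leq i\leq r$.

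\begin{definition}\label{formulas}
The \emph{categorical formulas} are generated as follows. Literals are categorical formulas. Let $A,B$ be categorical formulas and let $\bar x$ be a list of distinct variables, each having exactly one free occurrence in $A$ and exactly one in $B$. Then
\[\forall\bar x(A\parr B)\qquad\text{and, if $\bar x$ is not empty,}\qquad\exists\bar x(A\otimes B)\]
are categorical formulas. An occurrence of a subformula of one of these forms is a \emph{node}, with \emph{sides} $A$ and $B$. The node and the variables it binds are \emph{universal} in the first case and \emph{particular} in the second. A formula is \emph{simple} if each of its nodes binds exactly one variable.
\end{definition}

\begin{notation}
Bound variables are named apart from one another and from free variables. In the semantics, $\otimes$, $\parr$ and $(~)^{\bot}$ are ordinary conjunction, disjunction and negation. A list is \emph{satisfiable} if its members are all true in some non-empty structure under some assignment. The complement $A^{\bot}$ is defined by De Morgan's laws, and $A\multimap B$ stands for $A^{\bot}\parr B$. Simple formulas are closed under complement.
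\end{notation}

Following Ladd-Franklin~\cite{Ladd}, we identify an argument $A_1,\dots,A_k\therefore C$ with its \emph{antilogism} $A_1,\dots,A_k,C^{\bot}$. The argument is \emph{valid} if this list is unsatisfiable. The \emph{components} of a list are those of the graph in which two members are adjacent when they share a term.

\begin{definition}
A \emph{relational syllogism} is an argument whose antilogism is a finite list of categorical sentences which has exactly one component, and in which no term occurs more than twice. It is \emph{simple} if all these sentences are.
\end{definition}

\begin{example}\label{poets}
``Some student admires everyone who wrote a novel; each poet wrote a novel; therefore each poet is admired by some student'' is a simple relational syllogism, with antilogism
\[\begin{array}{l}
\exists x\,\bigl(S(x)\otimes\forall y\,(\forall z\,(W^{\bot}(y,z)\parr N^{\bot}(z))\parr R(x,y))\bigr),\\[2pt]
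\forall y'\bigl(P^{\bot}(y')\parr\exists z'(W(y',z')\otimes N(z'))\bigr),\\[2pt]
\exists y''\bigl(P(y'')\otimes\forall x'(S^{\bot}(x')\parr R^{\bot}(x',y''))\bigr).
\end{array}\]
\end{example}

\begin{definition}\label{calculus}
A sequent of \mllo\ is an expression $\Gamma\vdash$, where $\Gamma$ is a finite multiset of categorical formulas. The axioms are $L,L^{\bot}\vdash$ for literals $L$. The rules are
\[\AxiomC{$\Gamma,A[\bar c/\bar x],B[\bar c/\bar x]\vdash$}
\RightLabel{(some)}
\UnaryInfC{$\Gamma,\exists\bar x(A\otimes B)\vdash$}
\DisplayProof
\qquad
\AxiomC{$\Gamma,A[\bar t/\bar x]\vdash$}
\AxiomC{$\Delta,B[\bar t/\bar x]\vdash$}
\RightLabel{(each)}
\BinaryInfC{$\Gamma,\Delta,\forall\bar x(A\parr B)\vdash$}
\DisplayProof\]
where $\bar t$ are arbitrary variables and $\bar c$ are distinct variables not free in the conclusion. The propositional system \mll\ has the same axioms and rules, without variables or quantifiers, for all formulas built by $\otimes$ and $\parr$ from atoms and their complements. The \emph{mood} of $\Gamma$ is the sequent of \mll\ obtained from $\Gamma\vdash$ by erasing variables and quantifiers.
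\end{definition}

\begin{remark}
The system \mll\ is Girard's unit-free multiplicative linear logic~\cite{Girard87}, written on the left. The rules of \mllo\ are those of its first-order extension, with each connective introduced together with its quantifiers. They are classically sound, and so are the ungrouped rules. Hence our theorems hold for either presentation. Erasing variables turns a proof of $\Gamma\vdash$ into a proof of its mood.
\end{remark}

\section{Relational syllogistics in linear logic}\label{linear}
We begin with a supply of models on the integers.

\begin{definition}\label{sum}
An \emph{orientation} assigns a sign $\varepsilon(P,i)=\pm1$ to each place. An occurrence of a variable at $(P,i)$ has \emph{charge} $\varepsilon(P,i)$ in a positive literal and $-\varepsilon(P,i)$ in a negative one. A bound variable is \emph{straight} if its two occurrences have opposite charges, and \emph{bent} otherwise. A formula is \emph{oriented} if all its bound variables are straight.

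Let $\F$ be the free abelian group on the terms and the variables. The \emph{sum} $\sm A\in\F$ has a summand $P$ for each positive occurrence of a term $P$ in $A$, a summand $-P$ for each negative one, and a summand $\pm x$, according to its charge, for each free occurrence of a variable $x$. The \emph{weight} $w(A)$ is the number of universal nodes of $A$ minus the number of its negative literals. Sum and weight extend additively to multisets.
\end{definition}

Fix an orientation. A homomorphism $h\colon\F\to\Z$ determines a \emph{threshold model}, with domain $\Z$, in which
\[P(a_1,\dots,a_r)\quad\text{holds if and only if}\quad h(P)+\sum_i\varepsilon(P,i)\,a_i\geq0.\]
It also determines an assignment $x\mapsto h(x)$. We write $h\models A$ for truth under these data, and we put $v_h(A)=h\sm A+w(A)$.

\begin{lemma}\label{threshold}
Let $A$ be a categorical formula.
\begin{itemize}
\item[(i)] If $A$ is oriented and $v_h(A)\geq0$, then $h\models A$.
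\item[(ii)] Suppose that $A$ is not oriented, and that every universal node of $A$ binding a bent variable has in its scope a particular node binding a bent variable. Then $h\models A$ for every $h$.
\end{itemize}
\end{lemma}
\begin{proof}
Both parts are proved by induction. If $A$ is a node, let it bind $\bar x$ and have sides $B,C$, and let $g$ range over the homomorphisms that agree with $h$ outside $\bar x$.

(i) For a positive literal this is the definition. For a negative one, use that an integer $s$ is negative exactly when $-s-1\geq0$. At a node, the contributions of $\bar x$ to $\sm B+\sm C$ cancel. If $A$ is universal, then $v_g(B)+v_g(C)=v_h(A)-1\geq-1$ for every $g$, so one of these two integers is non-negative. If $A$ is particular, then $x_1$ has coefficient $\pm1$ in $\sm B$, and we choose $g$ with $v_g(B)=0$. Then $v_g(C)=v_h(A)\geq0$.

(ii) Here $A$ is a node. Each side is either oriented or, by induction, true under every $g$. If $A$ is universal, the hypothesis implies that some side is not oriented, and we are done. Let $A$ be particular. If neither side is oriented, any $g$ will do. If only $C$ is oriented, choose $g(x_1)$ so that $v_g(C)\geq0$ and apply (i); likewise for $B$. If both are oriented, some $x$ in $\bar x$ is bent, so it has the same coefficient $\pm1$ in $\sm B$ and $\sm C$. A suitable value of $g(x)$ makes both $v_g(B)$ and $v_g(C)$ non-negative.
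\end{proof}

\begin{definition}\label{independent}
Formulas $D_1,\dots,D_k$ are \emph{independent} if for all integers $b_1,\dots,b_k$ there is a homomorphism $h\colon\F\to\Z$ with $h\sm{D_i}=b_i$ for every $i$.
\end{definition}

This is so, for instance, if each $D_i$ contains exactly one occurrence of some term or free variable which is absent from $D_1,\dots,D_{i-1}$: choose the values of $h$ on these symbols in order.

\begin{lemma}\label{tree}
If any one member $D_0$ is deleted from a relational syllogism, the remaining members are independent.
\end{lemma}
\begin{proof}
Take a spanning tree, rooted at $D_0$, of the graph of members. List the other members so that children come before their parents. A term shared by a member and its parent occurs once in each and nowhere else. So the sufficient condition just given holds.
\end{proof}

\begin{definition}\label{lines}
Let $\Gamma$ be a relational syllogism. Form the multigraph whose vertices are the places of its terms and in which each bound variable is an edge, joining the two places it fills. Every vertex has degree one or two, so the connected components are paths or cycles. They are the \emph{lines} of $\Gamma$. A node $N$ \emph{precedes} a node $N'$ if
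\begin{itemize}
\item[-] $N'$ is a side of $N$, or
\item[-] $N$ is particular, $N'$ is universal, and they bind variables on a common line.
\end{itemize}
The \emph{rules of the relational syllogism} are the following.
\begin{itemize}
\item[(R1)] Every term of $\Gamma$ occurs once positively and once negatively.
\item[(R2)] No line contains two particular variables.
\item[(R3)] The precedence relation has no cycle.
\item[(R4)] There are fewer universal nodes than terms.
\end{itemize}
\end{definition}

Rule (R1) is the traditional rule of distribution, and (R2) generalizes the rule that nothing follows from two particulars. Rule (R3) governs scope.

\begin{lemma}\label{bend}
Let $\Gamma$ be a relational syllogism.
\begin{itemize}
\item[(i)] If no term occurs twice with the same sign, some orientation makes all variables straight.
\item[(ii)] Suppose that (R1) holds, and select two distinct variables on each of some lines. Then some orientation makes exactly the selected variables bent.
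\end{itemize}
\end{lemma}
\begin{proof}
(i) Make each line a directed path or cycle, and require each variable to have charge $+1$ at its head and $-1$ at its tail. A place filled twice receives one head and one tail, in literals of opposite signs. So the two requirements on its sign agree.

(ii) Start from the orientation of (i). By (R1) all lines are cycles. Removing the two selected edges from a line leaves two arcs. Reverse the signs of all places on one arc. This changes one of the two charges of each selected variable, and both or neither for every other variable.
\end{proof}

\begin{theorem}\label{rules}
For a relational syllogism $\Gamma$ the following are equivalent:
\begin{itemize}
\item[(i)] $\Gamma$ is valid;
\item[(ii)] $\Gamma$ obeys (R1)--(R4);
\item[(iii)] $\Gamma\vdash$ is provable in \mllo.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Gamma$ have $n$ terms and $u$ universal nodes. The implication from (iii) to (i) is soundness.

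\smallskip
\emph{(i) implies (ii).} We suppose that a rule fails and construct a model with domain $\Z$. Assume first that no term occurs twice with the same sign. In each case below we choose an orientation and a member $D_0$. Lemma~\ref{tree} then gives $h$ with $v_h(D)=0$ for all other members $D$.

(a) Suppose (R1) fails, so that some term $P$ occurs only once. Make all variables straight and let $D_0$ contain $P$. Changing $h(P)$ affects no other member, so we can arrange $v_h(D_0)=0$ as well. By lemma~\ref{threshold}(i) all members are true.

(b) Suppose (R1) holds and (R4) fails. Make all variables straight and take any $D_0$. Since $\sm\Gamma=0$, we have $v_h(D_0)=w(\Gamma)=u-n\geq0$. Again all members are true.

(c) Suppose (R1) holds and (R2) fails. Bend exactly two particular variables on a common line, and let $D_0$ contain one of them. The members that contain a bent variable are true by lemma~\ref{threshold}(ii), and the others by lemma~\ref{threshold}(i).

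(d) Suppose (R1) and (R2) hold and (R3) fails. Take a precedence cycle without repeated nodes. It has at least one step of the second kind. Let these steps be, in cyclic order, from $N_i$ to $T_i$ for $i\in\Z/p\Z$. Choose variables $x_i$ bound by $N_i$ and $y_i$ bound by $T_i$ on a common line $\lambda_i$. The $N_i$ are distinct, so the $\lambda_i$ are distinct by (R2). Bend exactly the $x_i$ and the $y_i$. The cycle passes from $T_i$ to $N_{i+1}$ by steps of the first kind, so $N_{i+1}$ is in the scope of $T_i$. Hence lemma~\ref{threshold}(ii) applies to every member containing a bent variable. Take $D_0$ among these and conclude as in (c).

Finally, suppose that some terms occur twice with the same sign. For each such term $P$, rename its two occurrences $P'$ and $P''$. Since $\Gamma$ is connected, every component of the new list contains a renamed term, and so has a threshold model by (a). The components have disjoint sets of terms, so these models combine. Interpret $P$ as $P'\cup P''$ if its occurrences are positive, and as $P'\cap P''$ if they are negative. By monotonicity this satisfies $\Gamma$.

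\smallskip
\emph{(ii) implies (iii).} By (R3), enumerate the nodes as $N_1,\dots,N_q$ compatibly with precedence. Put $\Gamma_0=\Gamma$. The node $N_t$ is a member of $\Gamma_{t-1}$, and we obtain $\Gamma_t$ by replacing it with its sides $A_t,B_t$. This affects only the component of $N_t$. That component either stays connected or \emph{splits} into two, one containing $A_t$ and the other $B_t$.

We claim that a particular node $N_t$ does not split its component. Let $x$ be a variable bound by $N_t$. Its line is a cycle, say $x,y_1,\dots,y_s$, traversed starting from the occurrence of $x$ in $A_t$. By (R2) the $y_j$ are universal, so they are bound by nodes later than $N_t$. Hence both occurrences of $y_j$ lie in a single member $E_j$ of $\Gamma_t$. Consecutive members of the sequence $A_t,E_1,\dots,E_s,B_t$ share a term, which proves the claim.

Now $\Gamma_0$ has one component, and by (R1) the list of literals $\Gamma_q$ has $n$. So there are $n-1$ splittings, all at universal nodes. By (R4), every universal node splits its component.

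Choose a new variable $c_\lambda$ for each line $\lambda$. For a component $K$ of $\Gamma_t$, let $K^*$ result from replacing each free variable with the $c_\lambda$ of its line. We show that $K^*\vdash$ is provable, by downward induction on $t$. For $t=q$ it is an axiom, since each place lies on one line. If $N_t$ is universal, we pass from $t$ to $t-1$ by applying (each) to the two components of the splitting. If $N_t$ is particular, we apply (some), with the $c_\lambda$ of its variables as eigenvariables. These are distinct by (R2). They are not free in the conclusion, because no variable on their lines is bound by a node earlier than $N_t$. For $t=0$ we have a proof of $\Gamma\vdash$.
\end{proof}

The strengthened syllogisms are covered as well. Say that $\Gamma$ is \emph{valid under existential import} if it has no model in which all unary terms are non-empty. Let $\Gamma^+$ be obtained as follows: for each unary term $S$ with two negative occurrences, rename these $S'$ and $S''$ and add the sentence $\exists x(S'(x)\otimes S''(x))$. This is the premise $S\otimes S$ of~\cite{Pagnan13}. If $\Gamma$ is a relational syllogism, so is $\Gamma^+$.

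\begin{corollary}
A relational syllogism $\Gamma$ is valid under existential import if and only if $\Gamma^+\vdash$ is provable in \mllo.
\end{corollary}
\begin{proof}
A model of $\Gamma$ with non-empty unary terms satisfies $\Gamma^+$ if we put $S'=S''=S$. Conversely, if $\Gamma^+\vdash$ is not provable, take the model of $\Gamma^+$ constructed above. No unary term has two negative occurrences in $\Gamma^+$, so each is interpreted as a half-line or a union of two half-lines. Put $S=S'\cap S''$. This set is non-empty because of the added sentence, and $\Gamma$ holds by monotonicity.
\end{proof}

\section{A bidimensional diagrammatic calculus}\label{diagrams}
Throughout this section syllogisms are simple.

\begin{definition}
The \emph{diagram} of a simple relational syllogism is the multigraph with one vertex for each term and one edge for each node, joining the terms at which the variable of the node occurs. An edge is \emph{dashed} if its node is particular and \emph{solid} if it is universal. An end of an edge carries an arrowhead if the corresponding literal is positive. The edges are partially ordered by scope and are partitioned into lines.

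The \emph{figure} is the multigraph with its lines, without dashes, arrowheads or scope. It is a \emph{tree of circles} if every term occurs twice and the lines are exactly the cycles of the multigraph.
\end{definition}

The diagram is connected, since the edge of a node joins a term of one side to a term of the other. A cycle has no repeated vertices and may have length one or two. A tree of circles is a cactus graph, and so it is planar. A \emph{bridge} is an edge which lies on no cycle.

\begin{definition}
The calculus \sylltwo\ has two rules. Each erases an edge which is not in the scope of any remaining edge.
\begin{itemize}
\item[-] A dashed edge may be erased if no edge of its line has yet been erased.
\item[-] A solid edge may be erased if it is a bridge of what remains.
\end{itemize}
A simple relational syllogism is \emph{provable in} \sylltwo\ if it obeys (R1) and all the edges of its diagram can be erased.
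\end{definition}

At each place, (R1) asks that exactly one of the two edge ends carry an arrowhead. For the four traditional forms this is the pattern $\to M\to$ which permits the deletion of a middle term in SYLL~\cite{Pagnan12}.

\begin{example}
The diagram of example~\ref{poets} is
\[\begin{tikzpicture}[>=latex]
\node (S) at (0,0) {$S$};
\node (R) at (2,0) {$R$};
\node (W) at (5,0) {$W$};
\node (P) at (3.5,-1.2) {$P$};
\node (N) at (7,0) {$N$};
\draw[<->,dashed] (S) to[bend left=50] node[above]{$x$} (R);
\draw (S) to[bend right=50] node[below]{$x'$} (R);
\draw[->] (W) to[bend right=50] node[above]{$y$} (R);
\draw[->] (P) to[bend right=25] node[below right]{$y'$} (W);
\draw[->,dashed] (R) to[bend right=25] node[below left]{$y''$} (P);
\draw (W) to[bend left=50] node[above]{$z$} (N);
\draw[<->,dashed] (W) to[bend right=50] node[below]{$z'$} (N);
\end{tikzpicture}\]
It has three circles, and its edges can be erased in the order $x,y'',x',y',z',y,z$. With the conclusion put back on the right, its mood is
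\[S\otimes((W\otimes N)\multimap R),\ P\multimap(W\otimes N)\vdash P\multimap(S\otimes R).\]
Now weaken the first premise to ``Everyone who wrote a novel is admired by some student'' and strengthen the conclusion to ``Some student admires each poet''. Only the scopes change. But precedence now has the cycle $x,x',y'',y$, so the argument is invalid.
\end{example}

\begin{theorem}\label{diag}
For a simple relational syllogism $\Gamma$ the following are equivalent:
\begin{itemize}
\item[(i)] $\Gamma$ is valid;
\item[(ii)] its figure is a tree of circles and its mood is provable in \mll;
\item[(iii)] $\Gamma$ is provable in \sylltwo.
\end{itemize}
\end{theorem}
\begin{proof}
Let there be $n$ terms, $u$ solid edges and $e$ dashed edges. We first note what follows if the mood is provable. Each literal belongs to exactly one axiom, so (R1) holds and there are $n$ axioms. Hence there are $u=n-1$ binary rules, and the cycle space of the diagram over $\Z/2\Z$ has dimension $u+e-n+1=e$. Moreover the lines are closed trails, so they are non-zero elements of this space with pairwise disjoint sets of edges.

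\emph{(i) implies (ii).} By theorem~\ref{rules} the mood is provable and (R2) holds. So there are at least $e$ lines, and they form a basis of the cycle space. Every cycle is therefore a union of lines. Being a minimal non-zero element of the space, it is a single line. Conversely, every line contains a cycle, and so equals it.

\emph{(ii) implies (iii).} Undo a proof of the mood one rule at a time, starting at the root, and erase the edge of each principal formula. This respects scope. A sequent of the proof contains both occurrences of each of its terms. So at each stage the remaining graph is the disjoint union of the graphs of the sequents reached. The two premises of a binary rule have no term in common, so each solid edge is a bridge when it is erased.

An edge on an intact line is not a bridge. Thus the first edge erased from each line is dashed. By (ii) the lines form a basis of the cycle space, so there are exactly $e$ of them. Every dashed edge is therefore the first to be erased from its line, as required.

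\emph{(iii) implies (i).} Rule (R1) is assumed. A second dashed edge on a line could never be erased, which gives (R2). The order of erasure is compatible with precedence, which gives (R3). Each erasure of a solid edge increases the number of connected components of a graph with $n$ vertices, which gives (R4). Now apply theorem~\ref{rules}.
\end{proof}

\begin{remark}
If all terms are unary and occur twice, the figure is a single circle. The condition on the figure is then automatic, which explains why the mood alone decides the traditional syllogisms. The invalid argument with conclusion ``Each woman loves some man'' in section~\ref{motivation} has a provable mood, but its only line passes through $L$ twice.
\end{remark}

\begin{remark}
Provability of a mood $\Sigma\vdash$ can also be expressed in the intuitionistic system \rllb\ of~\cite{Pagnan13}. Read $P^{\bot}$ as $P\multimap\bot$ and $A\parr B$ as $(A\multimap\bot)\multimap B$, and ask for a proof of $\Sigma\vdash\bot$. Our axioms and our rule for $\otimes$ are available there, and our rule for $\parr$ is ($\multimap$R) followed by ($\multimap$L). Conversely, in classical linear logic these readings are equivalent to the original formulas, and cut elimination gives a proof in \mll. It matters that the conclusion is moved to the left: the sequent $P^{\bot}\multimap M^{\bot},S\multimap M\vdash S\multimap P$ expresses a valid argument but is not intuitionistically provable.
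\end{remark}

\section{Extension to arguments with repeated terms}\label{repeated}
We now fix an orientation and let terms occur any number of times. Formulas may have free variables. Since the pairing of literals is no longer determined, there are no lines to inspect. Instead we extract a linear proof from a classical one.

\begin{theorem}\label{conserv}
Let $D_0,D_1,\dots,D_k$ be oriented categorical formulas such that $D_1,\dots,D_k$ are independent.
\begin{itemize}
\item[(i)] The equation $\sm{D_0}+\sum_{i\geq1}m_i\sm{D_i}=0$ has at most one solution $m\in\N^k$. If it has none, then $D_0,\dots,D_k$ is satisfiable.
\item[(ii)] Let $m$ be a solution. Suppose that all $m_i\leq1$, or that $D_0,\dots,D_k$ are simple. Then $D_0,\dots,D_k$ is unsatisfiable if and only if
\[D_0,D_1^{m_1},\dots,D_k^{m_k}\vdash\]
is provable in \mllo, where $D^{a}$ denotes $a$ copies of $D$.
\end{itemize}
In particular, a single oriented formula $D$ is unsatisfiable if and only if $D\vdash$ is provable in \mllo.
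\end{theorem}

We need two lemmas. The first is a form of~\cite[Proposition 3.8]{Slavnov}.

\begin{lemma}\label{wires}
Let $\Delta\vdash$ be a provable sequent of oriented formulas. The free occurrences of variables in $\Delta$ can be divided into pairs, each consisting of two occurrences of one variable with opposite charges, so that the following holds. If an arbitrary variable is chosen for each pair and written in both its positions, the sequent remains provable.
\end{lemma}
\begin{proof}
By induction on the proof. In an axiom, pair corresponding arguments. In the premise of (some), each eigenvariable has just two occurrences, so these form a pair. Keep the other pairs, and extend any choice of variables for them by fresh eigenvariables.

For (each), take the pairs of both premises, and for each $x$ in $\bar x$ link the two occurrences substituted for $x$. Pairs and links form alternating paths and cycles. The ends of the paths are exactly the occurrences that remain free in the conclusion. A path has an odd number of steps, each of which preserves the variable and reverses the charge. Pair its two ends. Given a choice of variables for these new pairs, extend it constantly along each path and leave the cycles unchanged. Both premises remain provable, and (each) still applies.
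\end{proof}

A \emph{tableau} for a list $\Gamma$ is a finite tree of lists, with root $\Gamma$, in which each inner vertex $\Delta$ is continued in one of two ways.
\begin{itemize}
\item[-] For a member $\exists\bar x(A\otimes B)$ of $\Delta$ and distinct new variables $\bar c$, there is one child, namely $\Delta,A[\bar c/\bar x],B[\bar c/\bar x]$.
\item[-] For a member $\forall\bar x(A\parr B)$ of $\Delta$ and any variables $\bar t$, there are two children, namely $\Delta,A[\bar t/\bar x]$ and $\Delta,B[\bar t/\bar x]$.
\end{itemize}
Members are never removed, so they can be used repeatedly or not at all. The tableau is \emph{closed} if every leaf contains two complementary literals. By the completeness of classical tableaux~\cite{Smullyan}, every unsatisfiable finite list has a closed tableau. Indeed, if the steps are applied fairly, the literals on a branch that never closes define a model of all its formulas.

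If $\Gamma$ is oriented, or simple, so are all formulas in its tableaux. In the oriented case, if a step acts on $D$ and introduces $A',B'$, then
\begin{equation}\label{additive}
\sm D=\sm{A'}+\sm{B'},\qquad
w(D)=w(A')+w(B')+\begin{cases}0&\text{if $D$ is particular,}\\1&\text{if $D$ is universal.}\end{cases}
\end{equation}

For a list $\Delta$ of length $p$ and $m\in\N^p$, let $m\Delta$ be the multiset with $m_i$ copies of the $i$-th member. Given the root $\Gamma$, call a vector \emph{tame} if all its entries are at most $1$ or if $\Gamma$ is simple.

\begin{lemma}\label{certificate}
In a closed tableau for an oriented list $\Gamma$, every vertex $\Delta$ has a \emph{certificate}, that is, a non-zero vector $m$ of natural numbers such that
\begin{itemize}
\item[(C1)] $\sm{m\Delta}=0$ and $w(m\Delta)\geq-1$;
\item[(C2)] if $m$ is tame and $w(m\Delta)=-1$, then $m\Delta\vdash$ is provable in \mllo.
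\end{itemize}
\end{lemma}
\begin{proof}
We proceed from the leaves to the root. At a leaf, take two complementary literals once each. At an inner vertex, let the step act on the $j$-th member $D$ and introduce $A',B'$. Write $e_j$ for the $j$-th unit vector.

Let $D$ be particular, and let $(m,a,b)$ be a certificate for $\Delta,A',B'$. The new variable $c_1$ has coefficient $\pm1$ in $\sm{A'}$, has the opposite coefficient in $\sm{B'}$, and does not occur in $\Delta$. So (C1) forces $a=b$. Put
\[m'=m+ae_j.\]
This vector is non-zero, and by~(\ref{additive}) it has the same sum and weight as $(m,a,a)$. Suppose that it is tame and has weight $-1$. Then $(m,a,a)$ is tame, so $m\Delta,(A')^{a},(B')^{a}\vdash$ is provable. If $a=0$ we are done, and if $a=1$ we apply (some). If $a\geq2$, then $\Gamma$ is simple and $c_1$ is the only new variable. In lemma~\ref{wires}, each pair of occurrences of $c_1$ has opposite charges, and so joins a copy of $A'$ to a copy of $B'$. Give these $a$ pairs distinct new variables and apply (some) $a$ times.

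Let $D$ be universal. Let $(m,a)$ be a certificate for $\Delta,A'$ and $(n,b)$ one for $\Delta,B'$, of weights $w_1$ and $w_2$. If $a=0$, then $m$ is a certificate for $\Delta$, and if $b=0$, then $n$ is. Otherwise put
\[m'=bm+an+ab\,e_j.\]
By~(\ref{additive}), $\sm{m'\Delta}=b(\sm{m\Delta}+a\sm{A'})+a(\sm{n\Delta}+b\sm{B'})=0$, and
\[w(m'\Delta)=bw_1+aw_2+ab\ \geq\ (a-1)(b-1)-1\ \geq\ -1.\]
Suppose that $m'$ is tame and has weight $-1$. Then both inequalities are equalities, so $w_1=w_2=-1$ and one of $a,b$ equals $1$, say $a$. No entry of $(m,a)$ or $(n,b)$ exceeds the largest entry of $m'$, so both vectors are tame. Hence $m\Delta,A'\vdash$ and $n\Delta,(B')^{b}\vdash$ are provable. Starting from the second sequent, apply (each) $b$ times, always with the first sequent as the other premise. The result is $m'\Delta\vdash$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{conserv}]
By independence there are homomorphisms $h_1,\dots,h_k$ such that, for $i,j\geq1$, the value $h_i\sm{D_j}$ is $1$ if $i=j$ and $0$ otherwise. A solution must have $m_i=-h_i\sm{D_0}$, so it is unique. In (ii), provability implies unsatisfiability by soundness.

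Suppose that $\Gamma=D_0,\dots,D_k$ is unsatisfiable, and let $(r_0,\dots,r_k)$ be a certificate for the root of a closed tableau. Put $m_i=-h_i\sm{D_0}$. Applying $h_i$ to the equation $\sum_jr_j\sm{D_j}=0$ gives $r_i=r_0m_i$. The certificate is non-zero, so $r_0\geq1$ and $m$ is a solution in $\N^k$. This proves (i).

Put $W=w(D_0)+\sum_{i\geq1}m_iw(D_i)$. By (C1), $r_0W\geq-1$. By independence, choose $h$ with $v_h(D_i)=0$ for all $i\geq1$. Then
\[v_h(D_0)=w(D_0)-\sum_{i\geq1}m_i\,h\sm{D_i}=W.\]
If $W\geq0$, lemma~\ref{threshold}(i) would give a model of $\Gamma$. So $W\leq-1$, and it follows that $r_0=1$ and $W=-1$. The certificate is therefore $(1,m_1,\dots,m_k)$. Under the hypothesis of (ii) it is tame, and (C2) provides the required proof.
\end{proof}

\begin{example}
The following valid argument is discussed in~\cite{PH}: ``Some artist admires no beekeeper; each beekeeper admires some artist; therefore some artist is not a beekeeper''. Write $T,K,R$ for its terms. Its antilogism $D_0,D_1,D_2$ is simple, and it is oriented if the second place of $R$ has sign $-1$ and all other places have sign $+1$. The sums are
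\[\sm{D_0}=T-K-R,\qquad\sm{D_1}=T-K+R,\qquad\sm{D_2}=K-T.\]
So $D_1,D_2$ are independent and $m=(1,2)$. The theorem yields a linear proof in which the contradictory of the conclusion is used exactly twice.
\end{example}

\begin{remark}
By induction, a provable sequent of sentences has sum $0$ and weight $-1$. Hence none of the following unsatisfiable pairs is provable with any multiplicities.
\begin{itemize}
\item[-] $\exists x(P(x)\otimes Q(x))$ and $\forall x(P^{\bot}(x)\parr P^{\bot}(x))$. Here orientation fails.
\item[-] $\forall xy(R(x,y)\parr R(y,x))$ and $\forall xy(R^{\bot}(x,y)\parr R^{\bot}(y,x))$. These can be oriented, but their sums are $\pm2R$, so independence fails.
\item[-] $P\otimes Q$ and $P^{\bot}\otimes Q^{\bot}$. Here the conjunctions bind no variable.
\end{itemize}
So none of these three hypotheses can be dropped.
\end{remark}

\begin{theorem}\label{complexity}
Unsatisfiability of finite lists of categorical sentences is
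\begin{itemize}
\item[(i)] decidable in linear time on a random access machine, if each term occurs at most twice;
\item[(ii)] undecidable if each term occurs at most three times, even for oriented sentences with binary terms;
\item[(iii)] NP-complete for lists consisting of one oriented sentence.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The models in theorem~\ref{rules} all have domain $\Z$. So a list is unsatisfiable exactly when one of its components obeys (R1)--(R4). Components and lines are found by graph traversal. Once (R2) is checked, precedence has at most two arcs for each node and one for each universal variable. So (R3) is an acyclicity test on a graph of linear size.

(ii) Give the two places of every binary term the signs $+1,-1$. Take a finitely presented semigroup $G$ with undecidable word problem~\cite{Post}, and regard its generators as binary terms. For a non-empty word $U$ and a generator $P$, define $(UP)(x,y)=\exists z(U(x,z)\otimes P(z,y))$. Given words $U_0,V_0$, form the list consisting of
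\[\forall xy\,(U(x,y)\multimap V(x,y)),\qquad\forall xy\,(V(x,y)\multimap U(x,y))\]
for each defining relation $U=V$, together with $\exists xy\,(U_0(x,y)\otimes V_0(x,y)^{\bot})$. These sentences are oriented. A model of the defining relations is a homomorphism from $G$ to a semigroup of binary relations. So the list is unsatisfiable if $U_0=V_0$ in $G$. Otherwise it is satisfied by the action of $G$, by right multiplication, on $G$ with a unit adjoined.

Now enumerate the occurrences of each term $P$, with its $p$ positive ones first. Rename the $i$-th occurrence $P_i$, and add $\forall xy(P_i(x,y)\multimap P_{i+1}(x,y))$ for all consecutive indices. Each term now occurs at most three times. A model of the old list gives one of the new list by $P_i=P$. A model of the new list gives one of the old list by $P=P_{\max(p,1)}$ and monotonicity.

(iii) By theorem~\ref{conserv} it suffices to guess a proof. It has one rule for each node, and so has polynomial size. For hardness we use two known results on the Lambek calculus with empty antecedents allowed. Its derivability problem is NP-complete~\cite{Pentus}. A sequent is derivable in it exactly when it holds in the algebra of all binary relations on every set~\cite{AM}. Here the operations are
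\[\begin{array}{c}
(A\cdot B)(x,y)=\exists z\,(A(x,z)\otimes B(z,y)),\\[2pt]
(A\backslash B)(x,y)=\forall z\,(A(z,x)\multimap B(z,y)),\qquad
(B/A)(x,y)=\forall z\,(A(y,z)\multimap B(x,z)).
\end{array}\]
We may assume that the antecedent is a single formula: take products, and replace $\to B$ with $Q\to Q\cdot B$ for a new atom $Q$. Then $A\to B$ is derivable exactly when $\exists xy\,(A(x,y)\otimes B(x,y)^{\bot})$ is unsatisfiable. This sentence is oriented for the signs used in (ii).
\end{proof}

\section{Syllogisms and proof-nets}\label{nets}
A cut-free proof structure with atomic links amounts to a sequent in which every atom occurs once with each sign. It is a proof-net exactly when that sequent is provable~\cite{Girard87}. Abrusci~\cite{Abrusci} associates proof-nets with the traditional syllogisms. With relational syllogisms all unit-free proof-nets are obtained.

\begin{theorem}\label{converse}
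A sequent of \mll\ in which no atom occurs more than twice is provable if and only if it is the mood of a valid, not necessarily simple, relational syllogism. An arbitrary sequent of \mll\ is provable if and only if it results from such a mood by identifying atoms.
\end{theorem}
\begin{proof}
The second statement follows from the first, since each axiom of a proof can be given its own atom and identification of atoms preserves proofs. Moods of valid relational syllogisms are provable by theorem~\ref{rules}.

Conversely, let $\pi$ prove $\Sigma\vdash$, where $\Sigma$ has $n$ atoms and none occurs more than twice. Then each occurs once with each sign, and $\parr$ occurs $n-1$ times. Let $A,B$ be distinct members of a sequent of $\pi$. A \emph{route} from $A$ to $B$ is a sequence of literals of that sequent,
\[L_1,L_1^{\bot},L_2,L_2^{\bot},\dots,L_r,L_r^{\bot},\]
such that $L_1$ lies in $A$, $L_r^{\bot}$ lies in $B$, and for $i<r$ the literals $L_i^{\bot}$ and $L_{i+1}$ lie on opposite sides of an occurrence of $\parr$ in that sequent.

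Routes exist, by induction on $\pi$. This is clear for axioms. For the rule for $\otimes$, use a route in the premise, with the principal formula represented by one of its sides. For a rule introducing $C\parr D$, use a route in one premise if $A$ or $B$ is principal, or if both come from the same premise. Otherwise, say $A$ comes from the premise containing $C$, and concatenate a route from $A$ to $C$ with a route from $D$ to $B$. Applied to the last sequent, this also shows that $\Sigma$ is connected.

Start with all atoms as terms of arity zero. For each rule of $\pi$ introducing a formula $A\otimes B$, choose a route from $A$ to $B$ in its premise. For each $i$, add a new place to the term of $L_i$. Fill the new places of $L_1$ and $L_r^{\bot}$ with a new variable, bound at this $\otimes$. For each $i<r$, fill the new places of $L_i^{\bot}$ and $L_{i+1}$ with a new variable, bound at the $\parr$ that separates them.

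The result is a relational syllogism with mood $\Sigma\vdash$, and it obeys (R1) and (R4). Its lines are the chosen routes, each with one particular variable, so (R2) holds. If one node precedes another, then the rule of the second lies strictly above the rule of the first in $\pi$, so (R3) holds. By theorem~\ref{rules} the syllogism is valid.
\end{proof}

\section{Conclusions and further work}
The agreement between syllogistic and linear logic found in~\cite{Abrusci,Pagnan13} extends to relations of every arity, when terms occur at most twice or when the hypotheses of theorem~\ref{conserv} hold. It rests on the fact that each conjunction is tied to a quantifier. The witness of that quantifier lets a model transfer any surplus from one conjunct to the other, and it forces a certificate to use both conjuncts equally often. In the other direction, unit-free multiplicative linear logic can be defined from classical validity alone, as the logic of the moods of valid relational syllogisms.

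We leave two questions open. Our countermodels are infinite, and we have not determined whether every invalid relational syllogism has a finite one, or even one of bounded size. Also, our undecidability proof uses nodes that bind two variables, so it does not settle the case of simple sentences with three occurrences of each term.

\end{document}
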